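# Monotone Bootstrapping from Preferences Has an Exponential Price: The Exact Exponent for High-Dimensional Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based policy optimization (PbPO) is *anchored*: every comparison includes a response from the currently deployed policy. It is also *monotone*: with high probability, that policy never gets worse. Its regret bound contains a factor $\kappa$ that is exponential in the reward range. We determine how much of this factor the two properties force.

We consider linear token-level Bradley–Terry rewards with dimension $d$, parameter norm $B$ and horizon $H$, so that $\kappa\asymp e^{2BH}$. The policy class is unrestricted, and the features, vocabulary and initial policy are worst-case. We give an anchored monotone algorithm with regret $\widetilde{O}(dH\sqrt K+\mathrm{poly}(d,B,H)\,\kappa^{2/(3\sqrt3)})$ over $K$ episodes. The exponent $2/(3\sqrt3)\approx0.385$ is optimal as $BH\to\infty$ and $B/d\to0$, even if the deployed policies may lose a total of $o(BdH^2)$ reward against the initial policy. For all $d\ge3$, the burn-in cost is $\exp(\Theta(dH\log(1+B/d)))$ up to polynomial factors. Either property alone allows polynomial dependence on all parameters.

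## 1 Introduction

Iterative reinforcement learning from human feedback (RLHF) improves a language model by collecting preferences on its own responses (Xiong et al. 2024). In the PbPO framework of Jia (2025), an exploratory *enhancer* is compared with the previous policy. A max–min step then moves to a policy that is no worse under every plausible reward model (RM). The enhancer's responses are not charged regret.

Jia proves a regret bound of $\widetilde O(B\kappa dH^{3/2}\sqrt K)$ and a lower bound of $\Omega(dH\sqrt K)$. Since $\kappa\asymp e^{2BH}$, these are exponentially far apart. Recent dueling-bandit algorithms move $\kappa$ into an additive term (Di, He and Gu 2025; Ben Yahmed, Abeille and Calauzènes 2026; Zhang et al. 2026). They choose both responses freely and do not guarantee improvement.

We show that an exponential cost is inherent in PbPO's design. Suppose the initial policy is good, and the few better responses lie among many much worse ones. Comparing two bad responses would help locate the better ones. An anchored learner can make that comparison only by deploying a policy that produces bad responses, which monotonicity forbids. It is left with comparisons that the initial policy almost always wins.

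Our contributions, summarized in Table 1, are as follows. All concern linear rewards and the unrestricted policy class.

1. We prove an exponential worst-case lower bound for every anchored monotone learner, including PbPO. In high dimension it survives a large allowance for regression.
2. We give an algorithm that matches the high-dimensional exponent. It handles any finite prompt distribution and any initial policy, and its leading term is $\widetilde O(dH\sqrt K)$.
3. We show that the exponential cost disappears if either property is dropped.

| Learner | Upper bound | Lower bound |
|---|---|---|
| PbPO, as analyzed by Jia (2025) | $\widetilde O(B\kappa dH^{3/2}\sqrt K)$ | $\Omega(dH\sqrt K)$ |
| Anchored and monotone | $\widetilde O(dH\sqrt K+\mathrm{poly}\cdot\kappa^{2/(3\sqrt3)})$ | $\min\{K,\kappa^{2/(3\sqrt3)-o(1)}\}$ |
| Monotone only | $\widetilde O(dH\sqrt K+\mathrm{poly})$ | |
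| Anchored only | $\widetilde O(\mathrm{poly}\cdot\sqrt K)$ | |

*Table 1: Worst-case regret. Here poly is a polynomial in $d,B,H$, and $o(1)$ refers to $BH\to\infty$ with $B/d\to0$. Jia's lower bound applies to every row when $K\ge d^2/(4B^2)$.*

## 2 Problem Formulation

An *environment* consists of a distribution $\mu$ on a finite prompt set, a finite vocabulary, a horizon $H$, an initial policy $\pi^0$, and features $\phi(s_h,a_h)\in\mathbb R^d$ of norm at most 1. A response is $y=(a_1,\dots,a_H)$, and the state $s_h$ contains the prompt $x$ and the first $h-1$ tokens. The learner knows the environment, $B$ and $K$. Every map from prompts to distributions over responses is an allowed policy.

**Assumption 1 (Linear token-level RM).** The reward is $r^\star(x,y)=\sum_{h=1}^H\langle\theta_h^\star,\phi(s_h,a_h)\rangle$, where $\|\theta^\star_h\|_2\le B$ and $BH\ge1$.

The case $H=1$ is the sequence-level model.

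**Preference feedback.** In episode $k$ the learner chooses an enhancer policy and a reference policy. Given $x\sim\mu$, they independently generate $y$ and $y'$. The learner observes these and a label that prefers $y$ with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$, where $\sigma(t)=1/(1+e^{-t})$. It then deploys a policy $\pi^k$.

**Optimization objective.** Let $J(\pi)$ be the expected reward and $\mathrm{Sub}(\pi)=\max_{\pi'}J(\pi')-J(\pi)$. Define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{Sub}(\pi^k),\qquad \mathrm{Regression}(K)=\sum_{k=1}^K\big(J(\pi^0)-J(\pi^k)\big)_+ .$$

**Definition 1.** A learner is *anchored* if its reference policy in episode $k$ is $\pi^{k-1}$. It is *$\delta$-monotone* if, under every reward satisfying Assumption 1, $J(\pi^0)\le\dots\le J(\pi^K)$ with probability at least $1-\delta$.

PbPO is anchored by construction. Its max–min objective is zero at $\pi^{k-1}$, and its confidence sets contain $r^\star$ with probability at least $1-\delta$. It is therefore also $\delta$-monotone.

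**Notations.** Put
$$D=dH,\qquad R=BH,\qquad c_\star=\frac4{3\sqrt3},\qquad \Lambda=\min\Big\{c_\star R,\;2D+D\ln\Big(1+\frac{2R}D\Big)\Big\}.$$
The link constant of the reward class is $\kappa=1/\sigma'(2R)\in[e^{2R},4e^{2R}]$. Thus $e^{c_\star R}\asymp\kappa^{2/(3\sqrt3)}$. Also $\Lambda=O(D\ln(1+B/d))$.

Concatenate the token features and divide by $\sqrt H$ to obtain $\varphi(x,y)$ in the unit ball of $\mathbb R^D$. Then $r^\star=\langle\theta^\star,\varphi\rangle$ for some $\theta^\star$ in $\Theta=\{\theta:\|\theta\|_2\le R\}$. We write $J_\theta$ and $\mathrm{Sub}_\theta$ for the quantities under $\theta$. Omitting the prompt, let $\Delta_\theta(y,y')=\langle\theta,\varphi(y)-\varphi(y')\rangle$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 Monotone Bootstrapping

### 3.1 Algorithm

We keep PbPO's max–min step, replace its enhancer, and update the policy only at the ends of blocks of episodes. A parameter $\alpha\in[0,1/2]$ gives the fraction of unanchored comparisons. The main algorithm has $\alpha=0$, and positive values are used only in Section 3.3. Set
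$$\Gamma=(D+R)e^\Lambda\ \text{ if }\alpha=0,\qquad \Gamma=DR^2/\alpha\ \text{ if }\alpha>0 .$$

**Step 1: Choosing the enhancer.** Fix a prompt, the current policy's response distribution $\rho$, and a real-valued prediction $\hat\Delta(y,y')$ of the reward differences. Let $y_\theta$ be a best response under $\theta$, and let $G_\theta(y')=\Delta_\theta(y_\theta,y')\in[0,2R]$. Define
$$\mathrm{near}_\theta=\mathbb E_{y'\sim\rho}\min\{G_\theta(y'),2\},\qquad \mathrm{far}_\theta=\mathbb P_{y'\sim\rho}(G_\theta(y')>2).$$
The suboptimality at this prompt is at most $\mathrm{near}_\theta+2R\,\mathrm{far}_\theta$.

A *design* $q=(p,\psi)$ consists of a distribution $p$ on responses and a distribution $\psi$ on pairs. It draws $(y,y')$ from $(1-\alpha)\,p\otimes\rho+\alpha\psi$. When $\alpha=0$, it is simply an enhancer $p$. Let $\chi(t)=\min\{t_+,1\}$ and
$$\mathrm{hel}(s,t)=\big(\sqrt{\sigma(s)}-\sqrt{\sigma(t)}\big)^2+\big(\sqrt{\sigma(-s)}-\sqrt{\sigma(-t)}\big)^2 .$$
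We measure a design by its clipped advantage, its chance of a clear improvement, and its information:
$$\mathsf A_\theta(q)=\mathbb E_{p\otimes\rho}\,\chi(\Delta_\theta),\qquad \mathsf W_\theta(q)=\mathbb P_{p\otimes\rho}(\Delta_\theta\ge\eta),\qquad \mathsf I_\theta(q)=\mathbb E_q\,\mathrm{hel}(\Delta_\theta,\hat\Delta).$$

**Proposition 1 (Exploration).** There are universal constants $\eta\in(0,1]$ and $C_0$ with the following property. For every prompt, $\rho$, $\hat\Delta$ and $\gamma\ge\Gamma$, some design $q$ satisfies, for all $\theta\in\Theta$,
$$\mathrm{near}_\theta\le C_0\big(\mathsf A_\theta(q)+\gamma\,\mathsf I_\theta(q)+D/\gamma\big),\tag{1}$$
$$\mathrm{far}_\theta\le C_0\big(\mathsf W_\theta(q)+\Gamma\,\mathsf I_\theta(q)\big).\tag{2}$$

Let $\mathcal N\subset\Theta$ be a $1/(2K)$-net of size at most $(1+4RK)^D$. In episode $k$, let $\hat\Delta_k$ be the logit of the posterior predictive probability under the uniform prior on $\mathcal N$. At every prompt we use a design $q_k$ supplied by Proposition 1 for $\hat\Delta_k$.

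**Step 2: Certifying an improvement.** Let $\mathcal L_k$ be the log-likelihood of the first $k$ labels. Put
$$\zeta=1+2\ln\frac{|\mathcal N|+1}\delta,\qquad \Theta_k=\Big\{\theta\in\Theta:\mathcal L_k(\theta)\ge\max_\Theta\mathcal L_k-\zeta\Big\}.$$
The *certified gain* over the current policy $\rho$ is
$$g=\max_\pi\min_{\theta\in\Theta_k}\big(J_\theta(\pi)-J_\theta(\rho)\big),\tag{3}$$
and $\pi^+$ denotes a maximizer.

**Algorithm 1.** Let $M$ be the universal constant fixed in Appendix A. Start with $\rho=\pi^0$ and $\tau=R$. Repeat the following until $K$ episodes have been used. At the end of each episode, after any update, deploy the current $\rho$.

1. Set $\gamma=\Gamma+MD/\tau$.
2. *Short block.* Run Step 1 for $n_1=\lceil MR\Gamma\zeta/\tau\rceil$ episodes and compute (3). If $g\ge\tau/(MR)$, set $\rho=\pi^+$ and return to line 1.
3. *Long block.* Run Step 1 for $n_2=\lceil M^2\zeta(D/\tau^2+\Gamma/\tau)\rceil$ episodes and compute (3). If $g\ge\tau/M$, set $\rho=\pi^+$. Otherwise halve $\tau$.

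Short blocks remove large reward gaps and long blocks remove small ones. Separating them keeps polynomial factors of $R$ out of the leading term. We make no claim of computational efficiency.

### 3.2 Learning Guarantee

**Theorem 1 (Regret upper bound).** Let $\delta\in(0,1]$. In every environment, under Assumption 1, Algorithm 1 with $\alpha=0$ is anchored and $\delta$-monotone. With probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le C\sqrt{\zeta DK}+C\zeta(D+R)R^2e^\Lambda\ln(2RK),$$
where $\zeta=O(D\ln(2RK)+\ln(1/\delta))$.

The next theorem shows that the exponential term is necessary.

**Theorem 2 (Regret lower bound).** In each case below there is a one-prompt environment with the following property. For every learner of the stated kind, some reward satisfying Assumption 1 makes the stated bound hold with probability at least $1/2$.

(a) Let $\varepsilon\in(0,1/2]$, $BH\ge8$ and $d\ge\max\{2,8B/\varepsilon^2\}$. The learner is anchored and, under every admissible reward, has $\mathrm{Regression}(K)\le\varepsilon^2BdH^2/256$ with probability at least $7/8$. Then
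$$\mathrm{Regret}(K)\ge\min\Big\{K,\ \big\lfloor e^{(1-\varepsilon)c_\star BH}/44\big\rfloor\Big\}.$$

(b) Let $d\ge3$. The learner is anchored and $\frac18$-monotone. Then
$$\mathrm{Regret}(K)\ge\min\Big\{K,\ \big\lfloor (1+B/d)^{c\,dH}/44\big\rfloor\Big\}.$$

**Remark 1.** The vocabulary has $2^{d-1}+1$ tokens in (a), and its size depends only on $d$ and $B$ in (b). Hence PbPO can need $e^{\Omega(H)}$ episodes even when $d$, $B$ and the vocabulary are fixed. No other choice of enhancer avoids this.

Let $V(K)$ be the minimax expected regret of anchored $\frac18$-monotone learners, in the worst environment with parameters $d,B,H$.

**Corollary 1 (Exact exponent).** Suppose that $d\ge2$, $BH\to\infty$, $B/d\to0$ and $\ln(dH)=o(BH)$. For fixed $s>0$ and $K=\lceil\kappa^s\rceil$,
$$\frac{\ln V(K)}{\ln\kappa}\longrightarrow\max\Big\{\frac s2,\ \min\Big\{s,\frac2{3\sqrt3}\Big\}\Big\}.$$

### 3.3 Dropping Either Property

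**Theorem 3 (Polynomial regret).** In every environment, under Assumption 1:

(a) Some $\delta$-monotone learner, not anchored, has regret $\widetilde O(D\sqrt K+D^2R^4)$ with probability at least $1-\delta$.

(b) Some anchored learner, not monotone, has expected regret $\widetilde O(DR^{5/2}\sqrt K)$.

These bounds serve to locate the obstruction, and we have not optimized their polynomial factors.

## 4 Related Work

**The link constant in preference learning.** For linear dueling bandits, Di, He and Gu (2025) remove $\kappa$ from the leading term. Ben Yahmed, Abeille and Calauzènes (2026) obtain $\widetilde O(d\sqrt K+\kappa d^3)$, and Zhang et al. (2026) obtain $\widetilde O(d\sqrt{BK}+\kappa^2d^2B^2)$. These works charge regret to both responses and do not require monotonicity.

Chen et al. (2025) state polynomial guarantees for an RLHF method that periodically updates its sampler. On our instance, a learner whose reference is frozen at $\pi^0$ typically samples no better response for exponentially many episodes. The linear-reward guarantee stated for their fixed-sampler subroutine therefore needs a further condition on the sampler. We do not use it.

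**Logistic bandits.** Dong, Ma and Van Roy (2019) and Jun et al. (2021) prove exponential lower bounds by hiding a good arm among nearly orthogonal ones. Our instance uses their geometry. Their bounds do not transfer directly to preference learning, where the learner can compare bad arms with each other. What is new here is that anchoring and limited regression close this route, together with the optimal constant and a matching algorithm.

**Safe improvement.** Pessimism relative to a reference policy appears in Cheng et al. (2022) and, for preferences, in Zhan et al. (2023). Conservative bandits (Wu et al. 2016) allow a loss against a baseline that grows with time. Deb, Ghavamzadeh and Banerjee (2026) study baseline constraints for dueling bandits.

**Techniques.** Choosing a design by a minimax problem against an online predictor follows Foster et al. (2021). Lemma 5 is a truncated form of the linear decoupling inequality of Russo and Van Roy (2016). Lemma 3 is a standard likelihood argument.

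## 5 Conclusion

For linear rewards and unrestricted policies, PbPO's multiplicative $\kappa$ can be replaced by an additive $\kappa^{2/(3\sqrt3)}$, up to polynomial factors, while keeping anchoring and monotonicity. In high dimension no smaller exponent is possible. The lower bound uses an initial policy that never produces the informative responses. Allowing some comparisons between two exploratory responses removes the exponential cost and preserves monotonicity.

## Appendix A: Proofs for the Upper Bounds

**Proof of Theorem 1.** We analyze Algorithm 1 for any $\alpha\in[0,1/2]$, on the event of Lemma 3. Since $\theta^\star\in\Theta_k$, each update increases $J$ by at least its certified gain. This proves monotonicity.

**Step 1: A small certified gain implies a good policy.** Consider a complete block of $n$ episodes with policy $\rho$, ending at episode $k$. The set $\Theta_k$ is convex and compact, and the objective in (3) is bilinear in $\theta$ and the response distributions. By the minimax theorem, $g=\min_{\theta\in\Theta_k}\mathrm{Sub}_\theta(\rho)$. Let $\theta$ attain this minimum.

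For all $y,y'$ we have $G_\theta(y')\ge\chi(\Delta_\theta(y,y'))$. Hence $g\ge\mathbb E_x\mathsf A_\theta(q_t)$ for every episode $t$ of the block. Put $e_t=\mathbb E_x\mathbb E_{q_t}\mathrm{hel}(\Delta_\theta,\Delta_{\theta^\star})$. Lemma 4 gives the pointwise bounds
$$\chi(\Delta_{\theta^\star})\le\chi(\Delta_\theta)+C\sqrt{\mathrm{hel}(\Delta_\theta,\Delta_{\theta^\star})},$$
$$\mathbf 1\{\Delta_{\theta^\star}\ge\eta\}\le\tfrac2\eta\chi(\Delta_\theta)+C\,\mathrm{hel}(\Delta_\theta,\Delta_{\theta^\star}).$$
The anchored part of $q_t$ has weight at least $1/2$. Therefore
$$\mathbb E_x\mathsf A_{\theta^\star}(q_t)\le g+C\sqrt{e_t},\qquad \mathbb E_x\mathsf W_{\theta^\star}(q_t)\le C(g+e_t).$$
By Lemma 3, $\sum_te_t\le6\zeta$ and $\sum_t\mathbb E_x\mathsf I_{\theta^\star}(q_t)\le2\zeta$. Average (1) and (2) at $\theta^\star$ over the prompts and the block. For a universal $C_2\ge1$,
$$\mathbb E_x\mathrm{near}_{\theta^\star}\le C_2\Big(g+\sqrt{\frac\zeta n}+\frac{\gamma\zeta}n+\frac D\gamma\Big),\qquad \mathbb E_x\mathrm{far}_{\theta^\star}\le C_2\Big(g+\frac{\Gamma\zeta}n\Big).\tag{4}$$

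**Step 2: The invariant $\mathrm{Sub}(\rho)\le2\tau$.** Take $M=8C_2$. The invariant holds initially and is preserved by policy updates. When $\tau$ is halved, a short and a long block have both failed to update the same $\rho$.

For the short block, (4) gives $2R\,\mathbb E_x\mathrm{far}_{\theta^\star}\le4C_2\tau/M=\tau/2$. For the long block, each of the four terms in the first bound of (4) is at most $\tau/M$, so $\mathbb E_x\mathrm{near}_{\theta^\star}\le\tau/2$. Thus $\mathrm{Sub}(\rho)\le\tau$ just before halving.

**Step 3: Summation.** Fix a value of $\tau$. By the invariant, at most $2MR$ short blocks and $2M$ long blocks end in an update. So there are $O(R)$ short blocks and $O(1)$ long blocks at this value. Since $\tau\le R\le\Gamma$, rounding changes their lengths by at most a factor of two. Their total regret is at most
$$C\tau(Rn_1+n_2)\le C\zeta(R^2\Gamma+D/\tau).$$
Sum this over the $O(\ln(2RK))$ values $\tau\ge\tau_0:=\sqrt{\zeta D/K}$. The remaining episodes contribute at most $2\tau_0K$. Hence
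$$\mathrm{Regret}(K)\le C\sqrt{\zeta DK}+C\zeta R^2\Gamma\ln(2RK).\tag{5}$$
For $\alpha=0$ every comparison is anchored, and (5) is the claimed bound. ∎

**Proof of Theorem 3.** To implement a design, toss a coin of bias $\alpha$ before the episode. On tails, use enhancer $p$ and reference $\rho$. On heads, draw a pair from $\psi$ for every prompt, and use the two resulting deterministic policies.

For (a), take $\alpha=1/2$ in (5).

For (b), ignore the first episode. Before each later episode, deploy the reference policy just chosen for it. This learner is anchored, and the changes add at most $2R+2R\alpha K$ to its expected regret. With $\delta=1/K$, the total is $\widetilde O(D\sqrt K+D^2R^4/\alpha+R\alpha K)$. Take $\alpha=DR^{3/2}/\sqrt K$ if this is at most $1/2$. Otherwise the trivial bound $2RK\le4DR^{5/2}\sqrt K$ suffices. ∎

## Appendix B: Proofs for the Lower Bound

**The environment.** Let $\mathcal U$ be a finite set of unit vectors in $\mathbb R^{d-1}$. There is one prompt, and the vocabulary is $\mathcal U\cup\{\circ\}$.

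A response is *default* if its first token is $\circ$. All its $H$ features equal $(1,0)\in\mathbb R\times\mathbb R^{d-1}$. The policy $\pi^0$ outputs a default response.

Every other response is *novel*. Reading any later $\circ$ as a fixed element of $\mathcal U$, we identify it with $u\in\mathcal U^H$. Its $h$-th feature is the unit vector $(-\frac13,\frac{\sqrt8}3u_h)$.

For $1\le L\le c_\star R$ and $v\in\mathcal U^H$, set
$$\theta_h^\star=\frac1H\Big(\frac34(L-1),\ \frac3{\sqrt8}Lv_h\Big).$$
Then $\|\theta_h^\star\|_2\le(L/H)\sqrt{27/16}\le B$. The reward of $u$ minus the default reward is
$$\mathrm{adv}_v(u)=1-L+\frac LH\sum_{h=1}^H\langle u_h,v_h\rangle .$$
This is affine in $u$ and has maximum 1 at $u=v$. Hence $\mathrm{Sub}(\pi^0)=1$.

**Proposition 2 (Reduction to a tail bound).** Let $\lambda>0$, $b\ge0$ and $n=\lfloor8b/\lambda\rfloor$. Suppose that, for uniform $v\in\mathcal U^H$,
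$$\mathbb P_v\big(\mathrm{adv}_v(u)>-\lambda\big)\le2^{-n}e^{-\lambda}\quad\text{for all }u\in\mathrm{conv}(\mathcal U^H).\tag{6}$$
Suppose an anchored learner has $\mathrm{Regression}(K)\le b$ with probability at least $7/8$ for every $v$. Then for some $v$, with probability at least $1/2$,
$$\mathrm{Regret}(K)\ge T:=\min\{K,\lfloor e^\lambda/16\rfloor\}.$$

*Proof.* Draw $v$ uniformly. Call an episode a *probe* if exactly one response is novel, and *open* if both are. A history is *regular* if the default response won every probe and at most $n$ episodes were open.

Let the *seed* consist of the learner's randomness, the randomness used to sample responses, and the fair coins that decide comparisons of two default responses. The seed is independent of $v$. Given the seed, a regular history of a given length is determined by the labels of its open episodes. So there are at most $2^n$ regular histories of each length.

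Form a list of points as follows. For each regular history of length less than $T$ that is followed by a probe, include the novel response of that probe. For each regular history of length $1\le k\le T$, include the mean of $u$ under $\pi^k$ conditioned on novelty, when it is defined. The list has at most $2T2^n$ points and depends only on the seed.

Let $\mathcal G$ be the event that every listed point has advantage at most $-\lambda$. By (6), $\mathbb P(\mathcal G^c)\le2Te^{-\lambda}\le1/8$. Let $w_k$ be the probability that $\pi^k$ outputs a novel response, so that $w_0=0$. On $\mathcal G$, if the history is regular through episode $k\le T$, then
$$J(\pi^0)-J(\pi^k)\ge\lambda w_k\ge0.\tag{7}$$

Regularity can first fail by time $T$ in two ways.

*A novel response wins a probe.* Condition on the seed and $v$, which determine $\mathcal G$. On $\mathcal G$, this failure has probability at most $T\sigma(-\lambda)\le1/16$.

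*The $(n+1)$-th open episode occurs.* Let $Z$ count the episodes $k\le T$ in which the reference response is novel and $\sum_{j<k}w_j\le b/\lambda$. By anchoring,
$$\mathbb EZ=\mathbb E\sum_{k\le T}w_{k-1}\mathbf 1\Big\{\sum_{j<k}w_j\le b/\lambda\Big\}\le b/\lambda .$$
If $\mathcal G$ holds and the regression is at most $b$, then (7) shows that this failure implies $Z\ge n+1$. By Markov's inequality, $\mathbb P(Z\ge n+1)\le1/8$.

The regression exceeds $b$ with probability at most $1/8$. So with probability at least $1-\frac38-\frac1{16}>\frac12$, the event $\mathcal G$ holds and the history is regular through episode $T$. Then (7) gives $\mathrm{Sub}(\pi^k)\ge1$ for all $k\le T$. Some $v$ attains at least the average probability. ∎

**Proof of Theorem 2.** We use $e^\lambda/16\ge e^{\lambda+1}/44$ throughout. For the cube $\mathcal U=\{\pm(d-1)^{-1/2}\}^{d-1}$, every $u\in\mathrm{conv}(\mathcal U^H)$ and $t>0$, Hoeffding's inequality gives
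$$\mathbb P_v\Big(\frac1H\sum_h\langle u_h,v_h\rangle>t\Big)\le e^{-(d-1)Ht^2/2}\le e^{-Dt^2/4}.\tag{8}$$

(a) Use the cube with $L=c_\star R$, $\lambda=(1-\varepsilon)L-1$ and $b=\varepsilon^2RD/256$. The assumptions give $R/4\le\lambda\le R\le D\varepsilon^2/8$. Hence $n\le32b/R=D\varepsilon^2/8$. Now (8) with $t=\varepsilon$ implies (6), and Proposition 2 applies.

(b) Here $b=n=0$. It suffices to establish (6) with $\lambda+1\ge cD\ln(1+B/d)$. If the choices below give $\lambda\le0$, the claimed bound is zero. Otherwise they satisfy $L\ge\lambda+1>1$.

If $B\le2^{16}d$, use the cube with $L=\min\{c_\star R,D/8\}$ and $\lambda=L/2-1$. Then (8) with $t=1/2$ gives (6). The required size of $\lambda$ follows from $D\ln(1+B/d)\le\min\{R,12D\}$.

If $B>2^{16}d$, put $a=(d/B)^{1/4}$. Let $\mathcal U$ be a maximal $a$-separated subset of the unit sphere of $\mathbb R^{d-1}$. The balls of radius $a$ around $\mathcal U$ cover the sphere, so their projections cover the unit ball of $\mathbb R^{d-2}$. Thus $|\mathcal U|\ge a^{-(d-2)}\ge16$ and $\ln|\mathcal U|\ge\frac d{12}\ln(B/d)$.

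Distinct points of $\mathcal U$ have inner product at most $1-a^2/2$. With $z=2\ln|\mathcal U|/a^2$, this gives
$$\mathbb E_{v_h}e^{z(\langle u_h,v_h\rangle-1)}\le2/|\mathcal U|$$
for $u_h\in\mathcal U$, and by convexity for $u_h\in\mathrm{conv}\,\mathcal U$. Chernoff's bound yields
$$\mathbb P_v\Big(\frac1H\sum_h\langle u_h,v_h\rangle>1-\frac{a^2}4\Big)\le\big(2|\mathcal U|^{-1/2}\big)^H\le|\mathcal U|^{-H/4}.$$
So (6) holds with $L=c_\star R$ and $\lambda=\frac14\min\{La^2,H\ln|\mathcal U|\}-1$. Finally, $La^2=c_\star D\sqrt{B/d}\ge c_\star D\ln(1+B/d)$. ∎

**Proof of Corollary 1.** Under the hypotheses, every polynomial in $D$, $R$ and $\ln K$ is $\kappa^{o(1)}$. The upper bound follows from Theorem 1 with $\delta=1/(8K)$ and from the trivial bound $2RK$.

For the lower bound, apply Theorem 2(a) with any fixed $\varepsilon$ and then let $\varepsilon\downarrow0$. This gives the exponent $\min\{s,2/(3\sqrt3)\}$. The exponent $s/2$ follows from Jia (2025, Theorem 4), by which the minimax expected regret is $\Omega(dH\sqrt K)$ for $K\ge d^2/(4B^2)$. That condition holds eventually, since $d/B=D/R=\kappa^{o(1)}$. ∎

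## Appendix C: Supporting Lemmas

For Lemmas 1 and 2 and Proposition 1, fix the prompt, $\rho$ and $\hat\Delta$. A *prior* is a finitely supported distribution $\nu$ on $\Theta$. Let $p_\nu$ be the law of $y_\theta$ for $\theta\sim\nu$, and let $q_\nu=(p_\nu,p_\nu\otimes p_\nu)$. A subscript $\nu$ on $\mathsf A$, $\mathsf W$ or $\mathsf I$ denotes the average over $\theta\sim\nu$. For independent $\theta\sim\nu$ and $y\sim p_\nu$, put
$$i_\nu(y')=\mathbb E\,\mathrm{hel}\big(\Delta_\theta(y,y'),\hat\Delta(y,y')\big).$$

**Lemma 1 (Prediction error at the best response).** For every prior $\nu$, response $y'$ and $\ell\ge0$,
$$\mathbb E_\nu\Big[\min\{|G_\theta(y')-\hat\Delta(y_\theta,y')|,1\}\,\mathbf 1\{|\hat\Delta(y_\theta,y')|\le\ell\}\Big]\le C\sqrt{De^\ell\,i_\nu(y')}.$$

*Proof.* Apply Lemma 5 in dimension $D+1$ with $a=(\theta,1)$ and
$$z=\mathbf 1\{|\hat\Delta(y_\theta,y')|\le\ell\}\,\big(\varphi(y_\theta)-\varphi(y'),\,-\hat\Delta(y_\theta,y')\big).$$
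By Lemma 4, the quantity $\xi$ there is at most $Ce^\ell i_\nu(y')$. ∎

Call $\theta$ *hidden* if $\mathbb P_{y'\sim\rho}(\hat\Delta(y_\theta,y')<-3)\ge1/4$. The best response of a hidden parameter is thus often predicted to lose clearly.

**Lemma 2 (Detecting hidden parameters).** If $\nu$ is supported on hidden parameters, then $\mathsf I_\nu(q_\nu)\ge c/\Gamma$.

*Proof for $\alpha=0$.* We first claim that, for every prior $\nu'$, every $y'$ and independent $\theta,\theta'\sim\nu'$,
$$\mathbb P\big(\Delta_\theta(y_{\theta'},y')\ge-L-1\big)\ge\beta\tag{9}$$
for each of the two choices
$$(L,\beta)=\big(c_\star R,\ (3R+1)^{-1}\big),\qquad (L,\beta)=\big(2D,\ (1+2R/D)^{-D}\big).$$

For the first choice, Lemma 6 shows that $\Delta_\theta(y_{\theta'},y')+L+1$ has mean at least 1. It never exceeds $3R+1$, which gives (9).

For the second, partition the unit ball into at most $(1+2R/D)^D$ cells of diameter at most $2D/R$. With probability at least $\beta$, the points $\varphi(y_\theta)$ and $\varphi(y_{\theta'})$ share a cell. In that case $\Delta_\theta(y_{\theta'},y')\ge G_\theta(y')-2D\ge-2D$.

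Now fix $y'$ and define
$$w_1=\nu\big(-L-2\le\hat\Delta(y_\theta,y')<-3\big),\qquad w_2=\nu\big(\hat\Delta(y_\theta,y')<-L-2\big).$$
Since $G_\theta\ge0$, Lemma 1 with $\ell=L+2$ gives $w_1\le C\sqrt{De^Li_\nu(y')}$.

If $w_2>0$, apply (9) to $\nu$ conditioned on the event that defines $w_2$. For independent $\theta,\theta'\sim\nu$, with probability at least $w_2^2\beta$, the interval $[-L-2,-L-1]$ lies between $\hat\Delta(y_{\theta'},y')$ and $\Delta_\theta(y_{\theta'},y')$. Lemma 4 gives $i_\nu(y')\ge c\,w_2^2\beta e^{-L}$.

Averaging over $y'\sim\rho$ and using Jensen's inequality,
$$\tfrac14\le\mathbb E_{y'}(w_1+w_2)\le C\sqrt{(D+\beta^{-1})e^L\,\mathsf I_\nu(q_\nu)}.$$
The better choice of $(L,\beta)$ has $(D+\beta^{-1})e^L\le C(D+R)e^\Lambda$, as required.

*Proof for $\alpha>0$.* Let $I_1=\mathbb E_{y'\sim\rho}i_\nu(y')$ and $I_2=\mathbb E_{y''\sim p_\nu}i_\nu(y'')$. Then $\mathsf I_\nu(q_\nu)\ge\alpha(I_1+I_2)$.

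The range $[-R,R]$ is covered by at most $3R$ unit intervals. So for each $\theta$, independent $y,y''\sim p_\nu$ satisfy $|\Delta_\theta(y,y'')|\le1$ with probability at least $1/(3R)$. By Lemma 4,
$$\mathbb P\big(|\hat\Delta(y,y'')|\le3/2\big)\ge1/(3R)-CI_2 .$$
Apply Lemma 1 at $y''$ with $\ell=3/2$, followed by Markov's inequality at level $1/2$. Since $I_2\le2$, independent $\theta\sim\nu$ and $y''\sim p_\nu$ satisfy
$$\mathbb P\big(G_\theta(y'')\le2\big)\ge1/(3R)-C\sqrt{DI_2}.$$
On this event $\Delta_\theta(y'',y')\ge-2$ for all $y'$. But $y''$ is the best response of a hidden parameter, so $\hat\Delta(y'',y')<-3$ with $\rho$-probability at least $1/4$. Lemma 4 gives $I_1\ge c(1/(3R)-C\sqrt{DI_2})$. Hence $I_1+I_2\ge c/(DR^2)$. ∎

**Proof of Proposition 1.** The functionals $\mathsf A,\mathsf W,\mathsf I$ are nonnegative and affine in the design. Averaging a bounded number of designs therefore costs only a constant factor. In particular, we may treat (1) and (2) separately.

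For each inequality, it suffices to find, for every prior, a design that satisfies its average under that prior. Von Neumann's minimax theorem then gives one design for any finite subset of $\Theta$. Compactness of the set of designs gives one for all of $\Theta$.

**Step 1: Reduction to the median gap.** Let $m_\theta$ be a median of $G_\theta(y')$ for $y'\sim\rho$. Let $q^0$ be a design with $p=\rho$. We have $\Delta_\theta(y,y')=G_\theta(y')-G_\theta(y)$, and $G_\theta(y)\le m_\theta$ with probability at least $1/2$, independently of $y'$. Using $\min\{G,2\}\le2\chi(m_\theta)+2\chi(G-m_\theta)$ and $\eta\le1$, we obtain
$$\mathrm{near}_\theta\le2\chi(m_\theta)+4\mathsf A_\theta(q^0),\qquad \mathrm{far}_\theta\le\mathbf 1\{m_\theta>1\}+2\mathsf W_\theta(q^0).\tag{10}$$

**Step 2: Bounding the median gap.** We claim that every prior $\nu$ has a design $q$ with
$$\mathbb E_\nu\chi(m_\theta)\le C_1\Big(\mathsf A_\nu(q)+\sqrt{D\,\mathsf I_\nu(q)}+\Gamma\,\mathsf I_\nu(q)\Big),\tag{11}$$
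where $C_1\ge1$ is universal and does not depend on $\eta$.

Suppose that $\theta$ is not hidden. With $\rho$-probability at least $1/4$, both $G_\theta(y')\ge m_\theta$ and $\hat\Delta(y_\theta,y')\ge-3$ hold. For such $y'$, abbreviating $\hat\Delta=\hat\Delta(y_\theta,y')$,
$$\chi(m_\theta)\le\chi(\hat\Delta)+\min\{|G_\theta(y')-\hat\Delta|,1\}\,\mathbf 1\{|\hat\Delta|\le3\}.$$
Average over $y'$ and $\theta$. The first term on the right averages to $\mathbb E_{p_\nu\otimes\rho}\chi(\hat\Delta)$, which is at most $\mathsf A_\nu(q_\nu)+C\sqrt{\mathsf I_\nu(q_\nu)}$ by Lemma 4. Lemma 1 bounds the second. Thus
$$\mathbb E_\nu\big[\chi(m_\theta)\mathbf 1\{\theta\text{ not hidden}\}\big]\le4\mathsf A_\nu(q_\nu)+C\sqrt{D\,\mathsf I_\nu(q_\nu)}.$$

If the hidden parameters have mass $w>0$, let $\nu'$ be $\nu$ conditioned on them. Lemma 2 gives $\mathsf I_\nu(q_{\nu'})\ge w\,\mathsf I_{\nu'}(q_{\nu'})\ge cw/\Gamma$. Averaging $q_\nu$ and $q_{\nu'}$ proves (11).

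**Step 3: Conclusion.** Since $\sqrt{D\mathsf I}\le\gamma\mathsf I+D/\gamma$ and $\Gamma\le\gamma$, inequalities (10) and (11) give the averaged form of (1).

For (2), take $\eta=1/(4C_1)$. If $\nu(m_\theta>1)=0$, then (10) suffices. Otherwise apply (11) to $\nu''=\nu(\,\cdot\mid m_\theta>1)$, for which the left side equals 1. We have $\mathsf A\le\eta+\mathsf W$, $C_1\sqrt{D\mathsf I}\le\frac14+C_1^2D\mathsf I$ and $D\le\Gamma$. Therefore
$$1\le C\big(\mathsf W_{\nu''}(q)+\Gamma\,\mathsf I_{\nu''}(q)\big).$$
Multiplying by $\nu(m_\theta>1)$ gives $\nu(m_\theta>1)\le C(\mathsf W_\nu(q)+\Gamma\mathsf I_\nu(q))$. With (10), this is the averaged form of (2). ∎

**Lemma 3 (Confidence).** With probability at least $1-\delta$, the following hold for all $k\le K$:

(i) $\theta^\star\in\Theta_k$;

(ii) $\sum_{t\le k}\mathbb E_x\mathbb E_{q_t}\mathrm{hel}(\Delta_\theta,\Delta_{\theta^\star})\le6\zeta$ for all $\theta\in\Theta_k$;

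(iii) $\sum_{t\le k}\mathbb E_x\mathbb E_{q_t}\mathrm{hel}(\hat\Delta_t,\Delta_{\theta^\star})\le2\zeta$.

*Proof.* Let $f=(f_t)$ be a predictable sequence of logit functions, with log-likelihood $\mathcal L_k(f)$. Put $S_k(f)=\sum_{t\le k}\mathbb E_x\mathbb E_{q_t}\mathrm{hel}(f_t,\Delta_{\theta^\star})$. The square root of the one-step likelihood ratio has conditional mean $1-\frac12\mathbb E_x\mathbb E_{q_t}\mathrm{hel}(f_t,\Delta_{\theta^\star})$. Hence $\exp\big(\frac12[\mathcal L_k(f)-\mathcal L_k(\theta^\star)+S_k(f)]\big)$ is a supermartingale.

Apply Ville's inequality to each point of $\mathcal N$ and to $(\hat\Delta_t)$. With probability at least $1-\delta$, all of these satisfy
$$0\le S_k(f)\le\mathcal L_k(\theta^\star)-\mathcal L_k(f)+\zeta-1\quad\text{for all }k.\tag{12}$$

Every $\theta\in\Theta$ has a net point $\theta'$ with $|\Delta_\theta-\Delta_{\theta'}|\le1/K$, so $|\mathcal L_k(\theta)-\mathcal L_k(\theta')|\le1$. With (12), this gives (i).

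If $\theta\in\Theta_k$, then $\mathcal L_k(\theta^\star)-\mathcal L_k(\theta')\le\zeta+1$, so $S_k(\theta')\le2\zeta$. The Hellinger triangle inequality and Lemma 4 give $S_k(\theta)\le4\zeta+2/K$, which proves (ii).

Finally, $\mathcal L_k(\hat\Delta)=\ln\big(|\mathcal N|^{-1}\sum_{\theta\in\mathcal N}e^{\mathcal L_k(\theta)}\big)\ge\mathcal L_k(\theta^\star)-1-\ln|\mathcal N|$. With (12), this gives (iii). ∎

## Appendix D: Technical Lemmas

**Lemma 4 (Hellinger distance and logits).** We have $\mathrm{hel}(s,t)\le(s-t)^2$. If an interval $[a,a+\ell]$ with $\ell\le1$ lies between $s$ and $t$, then $\mathrm{hel}(s,t)\ge ce^{-|a|}\ell^2$. In particular,
$$\min\{(s-t)^2,1\}\le Ce^{|t|}\,\mathrm{hel}(s,t),\qquad|\chi(s)-\chi(t)|\le C\sqrt{\mathrm{hel}(s,t)}.$$

*Proof.* Let $\omega=\arcsin\sqrt\sigma$. Then $\mathrm{hel}(s,t)=4\sin^2\frac{\omega(s)-\omega(t)}2$, which lies between $\frac4{\pi^2}(\omega(s)-\omega(t))^2$ and $(\omega(s)-\omega(t))^2$. Also $\omega'(u)=\frac12\sqrt{\sigma'(u)}\in[\frac14e^{-|u|/2},\frac14]$. Integration gives the first two claims.

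For the two consequences, use the interval of length $\min\{|s-t|,1\}$ adjacent to $t$, and the interval between $\chi(s)$ and $\chi(t)$, respectively. ∎

**Lemma 5 (Truncated decoupling).** Let $(a,z)$ be a finitely supported random pair in $\mathbb R^n\times\mathbb R^n$, and let $(a',z')$ be an independent copy. With $\xi=\mathbb E\min\{\langle a,z'\rangle^2,1\}$,
$$\mathbb E\min\{|\langle a,z\rangle|,1\}\le3\sqrt{2n\xi}.$$

*Proof.* Take $N$ independent copies $(a_j,z_j)$, and let $\Sigma=\sum_jz_jz_j^\top$. Define
$$X=\min\{|\langle a_1,z_1\rangle|,1\},\qquad Y=\sum_{j\ge2}\langle a_1,z_j\rangle^2,\qquad Q=\frac{X^2}{X^2+Y},$$
with $0/0=0$. By Cauchy–Schwarz, $\langle a_1,z_1\rangle^2\le(a_1^\top\Sigma a_1)(z_1^\top\Sigma^+z_1)$, so $Q\le z_1^\top\Sigma^+z_1$. Since $\sum_jz_j^\top\Sigma^+z_j\le n$, symmetry gives $\mathbb EQ\le n/N$. Also $\bar Y=\min\{Y,1\}$ has mean at most $(N-1)\xi$.

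Checking the cases $Y\le X^2$, $X^2<Y\le1$ and $Y>1$ shows that $X\le2Q+\sqrt{2Q\bar Y}+\bar Y$. Hence
$$\mathbb EX\le2n/N+\sqrt{2n\xi}+(N-1)\xi .$$
Take $N=\lceil\sqrt{2n/\xi}\rceil$, or let $N\to\infty$ if $\xi=0$. ∎

**Lemma 6 (The constant $c_\star$).** Let $\|\varphi_0\|_2\le1$. Let $(\theta,\varphi)$ be random, with $\|\theta\|_2\le R$, $\|\varphi\|_2\le1$ and $\langle\theta,\varphi-\varphi_0\rangle\ge0$. Then
$$\langle\mathbb E\theta,\ \mathbb E\varphi-\varphi_0\rangle\ge-c_\star R .$$

*Proof.* Put $\bar\varphi=\mathbb E\varphi$, $t=\|\bar\varphi\|_2$ and $X=\mathbb E\langle\theta,\varphi_0-\bar\varphi\rangle$. The hypothesis gives $X\le\mathbb E\langle\theta,\varphi-\bar\varphi\rangle$. Therefore
$$X\le\mathbb E\Big\langle\theta,\ \tfrac13(\varphi_0-\bar\varphi)+\tfrac23(\varphi-\bar\varphi)\Big\rangle\le R\sqrt{\tfrac19(1+t)^2+\tfrac49(1-t^2)}.$$
The last step is Cauchy–Schwarz, in which the cross term has mean zero. The expression under the root equals $\frac{16}{27}-\frac13(t-\frac13)^2\le c_\star^2$. ∎
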